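# Asymptotic Minimax Theory of Adaptive Rerandomization using the Mahalanobis Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best-choice rerandomization draws $T$ independent assignments and keeps the one with the smallest Mahalanobis distance. Wang and Li (2023) showed that, with $K$ covariates, its variance factor $v_{K,T}$ vanishes only if $\log(T)/K\to\infty$. We determine how much more the same $T$ tries can achieve when each may depend on the distances observed earlier. Suppose that $n$ units are split into equal groups, $K\to\infty$, $K^3=o(n)$ and $T/K\to c$. Consider finite populations with small leverage scores and a fixed squared multiple correlation $R^2\in(0,1)$. Among all designs that see the covariates only through $T$ Mahalanobis distances, the minimax mean squared error of the difference in means, relative to complete randomization, converges to $1-(1-v)R^2$, where $v\le1$ solves $v-1-\log v=c$. This $v$ is also the limiting variance factor of the best of $e^{T/2}$ independent tries. The lower bound allows exact distances and unlimited computation, and follows from a likelihood ratio bound for adaptive measurements of a possibly singular Wishart matrix. The bound is approached by explicit designs under which the estimator is unbiased and asymptotically Gaussian.

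## 1. Introduction

An experimenter who finds a random assignment poorly balanced can draw another one before any treatment is given. Bruhn and McKenzie (2009) documented this practice. Morgan and Rubin (2012) formalized it with a threshold on the Mahalanobis distance, and Li et al. (2018) and Wang and Li (2022) developed its design-based asymptotic theory.

Wang and Li (2023) studied the version that fixes a budget of $T$ independent tries and keeps the best. Under their regularity conditions, the asymptotic variance of the difference in means is $1-(1-v_{K,T})R^2$ times that under the completely randomized experiment (CRE). Here $Kv_{K,T}$ is the expected minimum of $T$ independent $\chi^2_K$ variables. Their Theorem 3 shows that the ideal precision $1-R^2$ requires $\log(T)/K\to\infty$, and that the gain disappears when $\log(T)/K\to0$. They accordingly recommend using at most $O(\log n)$ covariates.

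We ask how far this trade-off between tries and covariates can be improved. We keep the budget and the balance check, but let each try depend arbitrarily on the results of earlier checks. For equal groups, $K\to\infty$ and $T/K\to c$, the answer is governed by the solution $v(c)\in(0,1]$ of
$$v-1-\log v=c, \tag{1}$$
with $v(\infty)=0$. If the covariates are Gaussian and $K^2=o(n)$, no such scheme can bring the Mahalanobis distance below $\{v(c)-\eta\}K$ with nonvanishing probability, for any $\eta>0$. Conversely, if the leverage scores are $o(K^{-2})$, explicit schemes come arbitrarily close to $v(c)K$ for fixed covariates, without inflating the unexplained variance. To first order, an optimally chosen try is worth as much as multiplying the number of independent tries by $\sqrt e$.

Three lines of work are close to ours. First, several designs already adapt their tries. These include greedy switching (Krieger et al., 2019), pair-switching rerandomization (Zhu and Liu, 2023) and its Metropolis–Hastings refinement (Lu et al., 2026). The last two papers report large speedups in simulations. We know of no earlier determination of the number of tries that adaptive schemes need. Designs that operate on the covariate matrix itself, such as the Gram–Schmidt walk (Harshaw et al., 2024), are outside our comparison.

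Second, Wishart matrices are a standard source of query lower bounds. Braverman et al. (2020) used them for matrix–vector products. Dorn et al. (2026) bounded posterior moments of a nonsingular Wishart matrix after adaptive evaluations of its quadratic form. Our matrix is singular once $T\ge K$, and we need the exact constant. Counting arguments for comparison-based search (Teytaud and Gelly, 2006) do not apply, because a try returns a real number.

Third, the progress per evaluation of random local search in Euclidean space is well studied (Rechenberg, 1973; Stich et al., 2013; Akimoto et al., 2020). Our step sizes follow that literature. Its most efficient moves are real linear combinations of tried directions, which are not treatment assignments. We replace them by a random walk frozen at two barriers, a device from discrepancy theory (Lovett and Meka, 2015).

Section 2 fixes notation. Section 3 gives the lower bound, Section 4 the designs, and Section 5 the minimax theorem. Section 6 discusses limitations. Proofs are in the supplementary material.

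## 2. Framework and Notation

### 2.1. Potential outcomes, covariates and treatment assignments

There are $n$ units, with $n$ even. Unit $i$ has fixed potential outcomes $Y_i(1),Y_i(0)$ and $K$ covariates. An assignment is a vector $z\in\{-1,1\}^n$ with $\sum_iz_i=0$, where $z_i=1$ means treatment. Let $\tau$ be the average treatment effect, $\hat\tau$ the difference in means, and $V_{\tau\tau}$ the variance of $\hat\tau$ under the CRE.

Let $y\ne0$ be the centered vector of the averages $\{Y_i(1)+Y_i(0)\}/2$. Assume that the centered covariate matrix has rank $K$, and let $Q\in\mathbb R^{n\times K}$ be an orthonormal basis of its column space. The standardized error, the Mahalanobis distance and the squared multiple correlation are
$$\frac{\hat\tau-\tau}{V_{\tau\tau}^{1/2}}=\sqrt{\frac{n-1}{n}}\,\frac{z^\top y}{\|y\|},\qquad M(z)=\frac{n-1}{n}\|Q^\top z\|^2,\qquad R^2=\frac{\|Q^\top y\|^2}{\|y\|^2}. \tag{2}$$
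Let $h$ be the largest leverage score, that is, the largest diagonal entry of the projection onto the span of $Q$ and $y$.

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$.

### 2.2. Adaptive rerandomization

An *adaptive rerandomization with $T$ tries* draws a random seed and then chooses assignments $z_1,\dots,z_T,z_{T+1}$. Each $z_t$ is a measurable function of the seed and $M(z_1),\dots,M(z_{t-1})$. The experiment uses $Z=z_{T+1}$, which need not have been tried.

Best-choice rerandomization is an example. So are threshold rerandomization and the switching designs of Section 1, when they use the Mahalanobis distance and are stopped after $T$ evaluations.

### 2.3. Finite population asymptotics

Both $K$ and $T$ depend on $n$.

**Condition 1.** As $n\to\infty$, $K\to\infty$ and $T/K\to c\in[0,\infty]$.

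**Condition 2.** The value $R^2\in(0,1)$ is fixed, and $h_n$ is a sequence with $h_n\ge32(K+\log n)/n$ and $K^2h_n\to0$.

Let $\mathcal P_n$ be the set of populations of size $n$ with $K$ covariates, this value of $R^2$, and $h\le h_n$. A sequence $h_n$ as in Condition 2 exists exactly when $K^3=o(n)$. Since $h\ge K/n$, every sequence of populations with fixed $R^2\in(0,1)$ and $K^2h\to0$ lies in such a class.

## 3. A lower bound for adaptive rerandomization

### 3.1. Covariate imbalance and mean squared error

**Theorem 1.** Assume Condition 1 and $K^2=o(n)$. Let the covariate vectors be i.i.d. $\mathcal N(0,I_K)$, independent of the seed. For any sequence of adaptive rerandomizations with $T$ tries and any $\eta>0$,
$$\mathbb P\{M(Z)/K\le v(c)-\eta\}\to0 .$$

Averaging over populations turns this into a design-based statement, in which only the assignment is random.

**Corollary 1.** Under Conditions 1 and 2, any sequence of adaptive rerandomizations with $T$ tries satisfies
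$$\liminf_{n\to\infty}\ \sup_{\mathcal P_n}\ \mathbb E(\hat\tau-\tau)^2/V_{\tau\tau}\ \ge\ 1-\{1-v(c)\}R^2 .$$

### 3.2. Adaptive measurements of a Wishart matrix

Theorem 1 rests on the following result. Let $G\in\mathbb R^{K\times d}$ have i.i.d. standard Gaussian entries, and let $S=G^\top G/K$. A *strategy* chooses $T$ symmetric matrices $A$ in turn from a finite set, and receives the answer $\langle A,S\rangle$ to each. Every choice is a measurable function of the earlier answers. For positive definite $\Sigma$, define
$$D(\Sigma)=\operatorname{tr}\Sigma-d-\log\det\Sigma .$$

**Theorem 2.** Suppose that $K\to\infty$, $d=O(K)$ and $T/K\to c\in(0,\infty)$, and fix $c'>c$. With probability tending to one, uniformly over strategies, there is a positive definite $\Sigma$ with $D(\Sigma)<c'$ that gives the same $T$ answers as $S$.

The quantity $KD(\Sigma)$ is twice the Kullback–Leibler divergence of $K$ draws from $\mathcal N(0,\Sigma)$ relative to $K$ draws from $\mathcal N(0,I)$. Theorem 2 is thus a one-sided, first-order analogue of Wilks's theorem, with one degree of freedom per measurement. It holds although the measurements are adaptive and may outnumber the observations.

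Equation (1) arises because $D(\Sigma)\ge v-1-\log v$ whenever $\Sigma$ has an eigenvalue at most $v\le 1$.

## 4. Asymptotic theory for block-switching rerandomization

### 4.1. Selection rules

Our design repeatedly forms $P$ small random blocks and uses $N$ tries to decide which blocks to switch. Both $P$ and $N$ are constants.

A *selection rule* is given an array $a=(a_F)$ indexed by the subsets $F\subset\{1,\dots,P\}$. It inspects at most $N$ entries adaptively, and outputs a set $\hat F$ that is either empty or one of the inspected sets. The rule is *smooth* if it adds independent $\mathcal N(0,\nu^2)$ noise, with $\nu>0$, to every entry it inspects.

Apply the rule to the array $a_F=\sum_{p\in F}\xi_p$, with $\xi_p$ i.i.d. standard Gaussian, and define
$$\alpha=\mathbb E\,a_{\hat F},\qquad \beta=\mathbb E|\hat F|,\qquad \kappa=\frac{\alpha^2}{N\beta}.$$
We consider only rules with $\alpha>0$, and call $\kappa$ the *efficiency*.

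The simplest rule has $N=P=1$ and selects the block when its entry exceeds $0.612$. Its efficiency is about $0.405$, the constant familiar from Rechenberg's (1973) evolution strategy. Longer rules do better.

**Proposition 1.** For every $\eta>0$ there is a smooth selection rule with $\kappa>1-\eta$.

### 4.2. The design

Fix a smooth rule, $\epsilon\in(0,1)$ and $c\in(0,\infty)$. Define a target imbalance $\bar m(t)$ and a step size $s(t)$ by
$$\bar m'=-4\alpha s\sqrt{\bar m}+4\beta s^2(1-\bar m),\qquad s=\frac{\alpha\sqrt{\bar m}}{2\beta(1+\epsilon-\bar m)},\qquad \bar m(0)=1. \tag{3}$$
Let $\bar v=\bar m(c/N)$. Write $m(z)=\|Q^\top z\|^2/K$, which is a known multiple of $M(z)$. For $K$ large, *block-switching rerandomization* proceeds as follows.

1. Pair the units uniformly at random, and treat one unit in each pair by a fair coin. Try the resulting assignment $z$.
2. In rounds $k=0,\dots,\lfloor(T-1)/N\rfloor-1$, put $s=s(k/K)$ and $m=m(z)$.
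   - If $m\notin[\bar v/2,2]$, stop early and go to step 3.
   - Independently for each pair, place it in each of the blocks $1,\dots,P$ with probability $s^2/K$, and in no block otherwise.
   - Let $z^F$ be $z$ with the treatments exchanged in all pairs belonging to the blocks in $F$. Apply the rule to
$$a_F=\frac{K\{m-m(z^F)\}+4s^2(1-m)|F|}{4s\sqrt m}, \tag{4}$$
and replace $z$ by $z^{\hat F}$.
3. Conduct the experiment with $Z=z$.

Each inspection costs one try, and the distance of $z^{\hat F}$ is known at the end of the round. The design is therefore an adaptive rerandomization with at most $T$ tries.

### 4.3. Difference-in-means estimator under block switching

**Theorem 3.** Assume Conditions 1 and 2, with $0<c<\infty$. Under block-switching rerandomization, along any sequence of populations in $\mathcal P_n$:

(i) $\hat\tau$ is unbiased, and $M(Z)/K\to\bar v$ in probability;

(ii) $V_{\tau\tau}^{-1/2}(\hat\tau-\tau)$ converges in distribution to $\mathcal N\{0,\,1-(1-\bar v)R^2\}$, and its variance converges to that of the limit.

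Moreover, $\bar v\to v(\kappa c)$ as $\epsilon\to0$.

## 5. Optimal adaptive rerandomization

The two bounds match.

**Theorem 4.** Under Conditions 1 and 2,
$$\inf\ \sup_{\mathcal P_n}\ \mathbb E(\hat\tau-\tau)^2/V_{\tau\tau}\ \longrightarrow\ 1-\{1-v(c)\}R^2,$$
where the infimum is over all adaptive rerandomizations with $T$ tries. In particular, the limit is the ideal value $1-R^2$ if and only if $T/K\to\infty$, and it is $1$ if and only if $T/K\to0$.

For comparison, the following is a direct consequence of Cramér's theorem.

**Proposition 2.** If $K\to\infty$ and $2\log(T)/K\to c\in[0,\infty]$, then $v_{K,T}\to v(c)$.

Under Conditions 1 and 2, the best possible improvement of Wang and Li's trade-off is therefore to replace $\log T$ by $T/2$.

To illustrate the limit formulas, take $K=100$ and the target $v=0.1$, so that $c\approx1.40$. They give about $140$ tries for an optimal scheme and about $350$ for the simplest rule of Section 4.1. For independent tries they give $\log T\approx70$. These are first-order values, not finite-sample guarantees.

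## 6. Discussion

The exponential cost of best-choice rerandomization comes from the independence of its tries. In the setting of Theorem 4, the cost that no scheme can avoid is $K(v-1-\log v)$ tries for a variance factor $v$.

We have assumed equal groups and $K\to\infty$, and we do not claim that the leverage condition is necessary. The rules of Proposition 1 use very many blocks and serve to show that the lower bound is exact. The simplest rule needs about $2.5$ times as many tries and is the practical choice. Variance estimation under block switching is not treated here. It would also be interesting to find the minimax risk when each try reveals the whole vector of covariate mean differences.

---

# Supplementary Material

Notation introduced in a section below is local to that section. We write $\lesssim$ for an inequality up to a constant that does not depend on $n$ or $K$.

## A1. Proof for adaptive measurements of a Wishart matrix

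### A1.1. Technical lemmas and their proofs

Let $\mathcal K=\{\Sigma\succ0:D(\Sigma)\le c'\}$. This set is compact and convex, and the eigenvalues of its members lie in a compact subset of $(0,\infty)$ that depends only on $c'$. Let $\mathcal G=\{\|G\|\le c_0\sqrt K\}$, with $c_0$ so large that $\mathbb P(\mathcal G)\to1$. Under $\mathbb P_\Sigma$, the rows of $G$ are i.i.d. $\mathcal N(0,\Sigma)$.

Let $L$ be a subspace of symmetric matrices with Frobenius-orthonormal basis $A_1,\dots,A_t$. We equip $L$ with the corresponding Lebesgue measure and write $\Pi_L$ for the projection onto it. The quantities
$$\Lambda(L)=\sum_aA_a^2,\qquad g(\Sigma,L)=\log\det\big(\operatorname{tr}(A_a\Sigma A_b\Sigma)\big)_{a,b}$$
do not depend on the basis, and $\operatorname{tr}\Lambda(L)=t$. If $A'_a=\sum_b\Gamma_{ab}A_b$, then
$$\sum_aA_a'^2\preceq\|\Gamma\|^2\sum_aA_a^2 . \tag{A1}$$
This follows by evaluating both sides at a vector, and it holds for any symmetric matrices $A_b$.

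For a subspace $U\subset\mathbb R^d$, let $\operatorname{Sym}(U)$ be the symmetric matrices with range in $U$. We call $L$ *$\lambda$-spread* if there is a $U$ such that
$$\operatorname{Sym}(U)\subset L,\qquad(\dim U)^2\le\lambda,\qquad x^\top\Lambda(L)x\le\lambda\|x\|^2\ \text{ for all }x\perp U .$$

Theorem 2 requires three lemmas. The first uses a monotone change of variables, in the spirit of Barthe (1998).

**Lemma A1.** Let $L$ be a $t$-dimensional space of symmetric block matrices $A=\begin{pmatrix}0&B\\B^\top&C\end{pmatrix}$. Suppose that the lower right blocks of an orthonormal basis satisfy $\sum_aC_a^2\preceq\lambda I$. Then, for every $\theta>0$,
$$\int_Le^{-2\theta\|B\|_F^2}\det(I+C^2)^{-\theta-2\lambda}\,dA\le(\pi/\theta)^{t/2}.$$

*Proof.* The function $\phi(x)=\operatorname{sign}(x)\sqrt{\log(1+x^2)}$ is smooth, and $\phi'(x)\ge1/(1+x^2)$. Let $\Phi(A)$ be $A$ with $C$ replaced by $\phi(C)$.

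The derivative $\Phi'$ is the identity on the off-diagonal blocks. In an eigenbasis of $C$, with eigenvalues $c_i$, it multiplies entry $(i,j)$ of the lower right block by the divided difference of $\phi$ at $(c_i,c_j)$. This divided difference is at least $(1+c_i^2)^{-1}(1+c_j^2)^{-1}$. Hence $\Phi'$ is self-adjoint and positive definite, and $\Psi=\Pi_L\Phi$ is injective on $L$.

Jensen's inequality, applied in an eigenbasis of $\Psi'$, gives
$$\log\det\Psi'\ge\operatorname{tr}(\Pi_L\log\Phi')\ge-2\sum_i\Big(\sum_aC_a^2\Big)_{ii}\log(1+c_i^2)\ge-2\lambda\log\det(I+C^2).$$
Also $\|\Psi(A)\|_F^2\le2\|B\|_F^2+\log\det(I+C^2)$. The integrand is thus at most $e^{-\theta\|\Psi\|_F^2}\det\Psi'$, and a change of variables completes the proof. ∎

**Lemma A2.** Let $\Sigma\in\mathcal K$, and let $L$ be $O(K^{5/6})$-spread with dimension $t=O(K)$. On some neighborhood of $\Pi_L\Sigma$, the measure $\mathbb P_\Sigma(\Pi_LS\in\cdot\,,\ \mathcal G)$ has a density bounded by
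$$(K/4\pi)^{t/2}\exp\{-g(\Sigma,L)/2+o(K)\},$$
where $o(K)$ is uniform in $\Sigma$ and $L$.

*Proof.* First, we reduce to $\Sigma=I$. Replace $G$, $L$ and $U$ by $G\Sigma^{-1/2}$, $\Sigma^{1/2}L\Sigma^{1/2}$ and $\Sigma^{1/2}U$. By (A1), this changes $c_0$ and the spread parameter only by constant factors. The change of coordinates contributes the factor $e^{-g(\Sigma,L)/2}$.

Second, we condition on the block belonging to $U$. Take $U$ to be spanned by the first $r$ coordinates, so that $r^2=O(K^{5/6})$. Then $L=\operatorname{Sym}(U)\oplus L'$, where $L'$ has dimension $t'\le t$ and satisfies the hypothesis of Lemma A1 with $\lambda=O(K^{5/6})$.

The upper left $r\times r$ block $\Theta$ of $S$ has a continuous Wishart density. By Stirling's formula, its value at $I_r$ is at most $K^{O(r^2)}=e^{o(K)}$. It therefore suffices to bound the conditional density of $\Pi_{L'}S$ on $\mathcal G$, given any $\Theta$ with $\|\Theta-I\|\le1/K$, by $(K/4\pi)^{t'/2}e^{o(K)}$.

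Third, we symmetrize. Split the rows into two halves of size $k=\lfloor K/2\rfloor$, with possibly one row left over. Rotating $G$ from the left changes neither $S$ nor $\mathcal G$. So we may assume that the first $r$ columns equal $\sqrt{K/2}\,\Theta^{1/2}$ in the top $r$ rows of each half, and vanish elsewhere.

Let $H$ and $H'$ be the remaining columns of the two halves. They are independent standard Gaussian matrices. A superscript $\circ$ denotes the top $r$ rows and $\bullet$ the other rows. The contribution of the first half to $\langle A,S\rangle$, for $A\in L'$, is
$$\zeta_H(A)=K^{-1}\big\{\sqrt{2K}\,\langle\Theta^{1/2}B,H^\circ\rangle+\operatorname{tr}(HCH^\top)\big\}.$$

Let $\mu$ be the law of $\zeta_H$ restricted to the event $\|H^\circ\|\le c_0\sqrt K$, and let $\check\mu$ be its reflection. The measure to be bounded is dominated by the convolution of $\mu*\mu$ with a probability measure. If $\mu*\check\mu$ has density at most $p^*$, then Gaussian smoothing and monotone convergence give $(2\pi)^{-t'}\int|\hat\mu|^2\le p^*$. By Fourier inversion, $\mu*\mu$ then has density at most $p^*$ as well.

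Write $H=(V+W)/\sqrt2$ and $H'=(V-W)/\sqrt2$, with $V$ and $W$ independent standard Gaussian. The restrictions on $H$ and $H'$ imply the event $\mathcal V=\{\|V^\circ\|\le c_0\sqrt{2K}\}$. Given $V$, the difference $\zeta_H(A)-\zeta_{H'}(A)$ is linear in $W$, with variance
$$4K^{-2}\big(K\|\tilde B\|_F^2+\|V^\bullet C\|_F^2\big),\qquad \tilde B=\Theta^{1/2}B+V^\circ C/\sqrt K .$$
Bound this Gaussian density by the integral of its characteristic function, rescale $A$ by $K/2$, and average over $V^\bullet$. This shows that we can take
$$p^*=(K/4\pi)^{t'}\,\mathbb E\Big[1_{\mathcal V}\int_{L'}e^{-K\|\tilde B\|_F^2/2}\det(I+C^2)^{-(k-r)/2}\,dA\Big].$$

Fourth, we bound this integral. On $\mathcal V$, the map $\mathcal T:(B,C)\mapsto(\tilde B,C)$ and its inverse have bounded norms. By (A1), $\mathcal TL'$ satisfies the hypothesis of Lemma A1 with some $\lambda'=O(K^{5/6})$. Apply that lemma with
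$$\theta=(k-r)/2-2\lambda'=K/4-O(K^{5/6})\le K/4 .$$
The integral is at most $(4\pi/K)^{t'/2}e^{o(K)}/\prod_i\sigma_i$, where the $\sigma_i$ are the singular values of $\mathcal T$ restricted to $L'$.

Put $\vartheta^2=\sum_a\|V^\circ C_a\|_F^2$. Mirsky's inequality for singular values gives
$$\sum_i(\sigma_i-1)^2\le2\sum_a\|\tilde B_a-B_a\|_F^2\lesssim(1+\vartheta^2)/K .$$
The $\sigma_i$ are bounded away from zero and $t'=O(K)$, so $|\sum_i\log\sigma_i|\lesssim1+\vartheta$. Finally, $\mathbb E\vartheta^2\le rt'$, and $\vartheta$ is a $\sqrt\lambda$-Lipschitz function of $V^\circ$. For any constant $b>0$, Gaussian concentration gives
$$\mathbb Ee^{b\vartheta}\le\exp(b\sqrt{rt'}+b^2\lambda/2)=e^{o(K)}.$$
Hence $p^*\le(K/4\pi)^{t'/2}e^{o(K)}$. ∎

**Lemma A3.** Let $L\subset L'$, where $L$ is $\lambda$-spread with dimension $O(K)$. If $\Sigma,\Sigma'\in\mathcal K$ and $\Delta=\Sigma'-\Sigma$ is orthogonal to $L$, then
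$$|g(\Sigma',L')-g(\Sigma,L')|\lesssim\big(\sqrt{\lambda K}+\dim L'-\dim L\big)\|\Delta\|_F .$$

*Proof.* Let $\Sigma_u=\Sigma+u\Delta$ for $0\le u\le1$. Choose a basis $(A_a)$ of $L'$ that extends a basis of $L$ and is orthonormal for the inner product $\operatorname{tr}(A\Sigma_uA'\Sigma_u)$. The derivative of $g(\Sigma_u,L')$ in $u$ is $2\sum_a\langle A_a\Sigma_uA_a,\Delta\rangle$. Each term is $O(\|\Delta\|_F)$, which accounts for the basis elements outside $L$.

The elements in $L$ contribute $2\langle\Upsilon,\Delta\rangle$, where $\Upsilon\succeq0$ is bounded by a constant multiple of $\Lambda(L)$, by (A1). Let $\Pi$ be the projection of $\mathbb R^d$ onto $U^\perp$. Since $\Delta\perp\operatorname{Sym}(U)$,
$$|\langle\Upsilon,\Delta\rangle|\le2\|\Upsilon\Pi\|_F\|\Delta\|_F,\qquad\|\Upsilon\Pi\|_F^2\le\operatorname{tr}(\Upsilon)\,\|\Pi\Upsilon\Pi\|\lesssim K\lambda .$$
Integrating over $u$ proves the lemma. ∎

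### A1.2. Proof of Theorem 2

We compare the true law of the answers with an artificial law under which they vary more. Put $\rho=c'/c>1$.

**Step 1: extra questions.** Divide the questions into $J=\lceil K^{1/6}\rceil$ consecutive stages of size $O(K^{5/6})$. At the end of each stage, let $L$ be the span of all questions so far. Let $U$ be the span of the eigenvectors of $\Lambda(L)$ with eigenvalue above $K^{2/3}$, and append a basis of $\operatorname{Sym}(U)$ to the stage. It suffices to prove the theorem for this enlarged strategy.

We have $\dim U\le K^{-2/3}\dim L$. By induction, each stage receives $O(K^{2/3})$ extra questions, and the total number of questions is at most $cK+o(K)$. Enlarging a subspace by $k$ dimensions adds to $\Lambda$ a positive semidefinite matrix of trace $k$. The span is therefore $O(K^{2/3})$-spread at the start of every stage, and $O(K^{5/6})$-spread at all times.

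Discard linearly dependent questions, and orthonormalize the others as $A_1,A_2,\dots$. Let $L_t$ be the span of the first $t$, and identify the first $t$ answers with $\Pi_{L_t}S$.

A *path* of length $t+1$ is a possible sequence $A_1,\dots,A_{t+1}$ together with its division into stages. There are finitely many. The answer vectors in $\mathbb R^t$ that produce a path $\gamma$ form a Borel set $E_\gamma$, and these sets are disjoint for fixed $t$. Let $O_\gamma$ be the open convex set $\{\Pi_{L_t}\Sigma:D(\Sigma)<c'\}$.

**Step 2: the first answer that cannot be matched.** For $x\in O_\gamma$, let $f_+(x)$ and $f_-(x)$ be the maximum and minimum of $\langle A_{t+1},\Sigma\rangle$ over $\Sigma\in\mathcal K$ with $\Pi_{L_t}\Sigma=x$. These functions are concave and convex respectively, and hence continuous. By convexity of $D$, every value strictly between them is attained by such a $\Sigma$ with $D(\Sigma)<c'$.

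So if the conclusion of the theorem fails, then for some $t$ and $\gamma$ we have $x=\Pi_{L_t}S\in E_\gamma\cap O_\gamma$, and either $\langle A_{t+1},S\rangle\ge f_+(x)$ or $\langle A_{t+1},S\rangle\le f_-(x)$. The two cases are symmetric. For the first, define a measure on $O_\gamma$ by
$$\mu_\gamma(\cdot)=\mathbb P\big\{\Pi_{L_t}S\in\cdot\,,\ \langle A_{t+1},S\rangle\ge f_+(\Pi_{L_t}S),\ \mathcal G\big\}.$$

Fix $x\in O_\gamma$, and let $\Sigma^*$ attain $f_+(x)$. Slater's condition holds and $A_{t+1}\notin L_t$. The Karush–Kuhn–Tucker conditions therefore give
$$D(\Sigma^*)=c',\qquad I-(\Sigma^*)^{-1}\in L_t+bA_{t+1}\quad\text{for some }b>0 .$$
The likelihood ratio is
$$\frac{d\mathbb P}{d\mathbb P_{\Sigma^*}}=\exp\Big[-\frac K2\big\{D(\Sigma^*)+\langle I-(\Sigma^*)^{-1},S-\Sigma^*\rangle\big\}\Big].$$
On the event defining $\mu_\gamma$, the inner product is at least $-1/K$ when $\Pi_{L_t}S$ is close enough to $x$, by continuity of $f_+$. By Lemma A2, $\mu_\gamma$ has near $x$ a density bounded by
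$$(K/4\pi)^{t/2}\exp\{-g(\Sigma^*,L_t)/2-Kc'/2+o(K)\}. \tag{A2}$$

**Step 3: the artificial answers.** Let $L^j$ be the span at the start of stage $j$. Let $\Sigma_j$ minimize $D$ among positive definite matrices that match the answers so far, and terminate the process if there is no match with $D<c'$. The minimizer is unique, and it is continuous in the answers by the implicit function theorem. Write $\|\Xi\|_j=\|\Sigma_j^{-1/2}\Xi\Sigma_j^{-1/2}\|_F$.

Choose $\rho_j\in\{\rho,K\}$ by a fair coin. Draw a symmetric $\Xi\perp L^j$ with density proportional to $\exp\{-K\|\Xi\|_j^2/(4\rho_j)\}$. Answer every question of stage $j$ using $\Sigma_j+\Xi$ in place of $S$.

Along a fixed path $\gamma$, the first $t$ artificial answers have a positive continuous density $q_\gamma$ on $O_\gamma$. Because the sets $E_\gamma$ are disjoint,
$$\sum_\gamma\int_{E_\gamma\cap O_\gamma}q_\gamma\le1\quad\text{for each }t. \tag{A3}$$

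**Step 4: comparison.** Return to the point $x$ of Step 2. For the stage $j$ that contains question $t+1$, redefine $L^{j+1}=L_t$ and $\Sigma_{j+1}=\Sigma^*$. Sums and products below run up to this stage.

Put $\Delta_j=\Sigma_{j+1}-\Sigma_j$ and $k_j=\dim L^{j+1}-\dim L^j=O(K^{5/6})$. The choice $\Xi=\Delta_j$ is orthogonal to $L^j$ and reproduces the answers of stage $j$. The formula for a conditional Gaussian density then gives, for any values of the coins,
$$q_\gamma(x)\ge2^{-J}\prod_j\Big(\frac K{4\pi\rho_j}\Big)^{k_j/2}\exp\Big\{-\frac{g(\Sigma_j,L^{j+1})-g(\Sigma_j,L^j)}2-\frac{K\|\Delta_j\|_j^2}{4\rho_j}\Big\}. \tag{A4}$$

Minimality of $\Sigma_j$ gives $I-\Sigma_j^{-1}\in L^j$. Consequently
$$\delta_j:=D(\Sigma_{j+1})-D(\Sigma_j)=\sum_i\{u_i-\log(1+u_i)\},$$
where the $u_i$ are the eigenvalues of $\Sigma_j^{-1/2}\Delta_j\Sigma_j^{-1/2}$. The first minimizer is $I$, so $\sum_j\delta_j=c'$. The $u_i$ are bounded, so $\|\Delta_j\|_F^2\lesssim\|\Delta_j\|_j^2\lesssim\delta_j$.

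When $\delta_j\le K^{-1/12}$, take $\rho_j=\rho$. For these stages $\|\Delta_j\|_j^2\le\{2+o(1)\}\delta_j$. For the other stages take $\rho_j=K$. There are $O(K^{1/12})$ of them, so replacing $\rho_j$ by $\rho$ in their prefactors costs a factor $\exp\{O(K^{11/12}\log K)\}$.

Next, $g(\Sigma^*,L_t)=\sum_j\{g(\Sigma_{j+1},L^{j+1})-g(\Sigma_j,L^j)\}$. By Lemma A3 and the Cauchy–Schwarz inequality,
$$\sum_j|g(\Sigma_{j+1},L^{j+1})-g(\Sigma_j,L^{j+1})|\lesssim K^{5/6}\sum_j\sqrt{\delta_j}\lesssim K^{11/12}.$$
Thus (A4) gives
$$q_\gamma(x)\ge\{K/(4\pi\rho)\}^{t/2}\exp\{-g(\Sigma^*,L_t)/2-Kc'/(2\rho)+o(K)\}.$$

Compare this with (A2), using $t\le cK+o(K)$ and the continuity of $q_\gamma$. On a neighborhood of $x$, the density of $\mu_\gamma$ is at most
$$q_\gamma\cdot\exp\{-cK(\rho-1-\log\rho)/2+o(K)\},$$
where $o(K)$ does not depend on $x$, $\gamma$ or the strategy. Countably many such neighborhoods cover $O_\gamma$, so the bound holds on all of it.

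Integrate over $E_\gamma\cap O_\gamma$ and use (A3). Then sum over the two signs and the $O(K)$ values of $t$. Since $\rho-1-\log\rho>0$, the probability that the conclusion fails is at most $\mathbb P(\mathcal G^c)+o(1)$. ∎

## A2. Proof for the lower bound

**Proof of Theorem 1.** The case $c=\infty$ is trivial, and the case $c=0$ follows from the others by adding unused tries. Let $0<c<\infty$ and $\eta<v(c)$, and condition on the seed.

The centered covariates span a uniformly distributed subspace of $\mathbf 1^\perp$. We may therefore take $Q^\top$ to be the first $K$ coordinates of a Haar-distributed isometry $O:\mathbf 1^\perp\to\mathbb R^{n-1}$.

Apply Gram–Schmidt to $z_1,\dots,z_{T+1}$, choosing a new direction by a fixed rule whenever $z_t$ is in the span of the earlier directions. This gives orthonormal $b_1,\dots,b_{T+1}\in\mathbf 1^\perp$ and unit vectors $a_t\in\mathbb R^{T+1}$ with $z_t/\sqrt n=\sum_{s\le t}a_{ts}b_s$. Both $b_t$ and $a_t$ take finitely many values. They are determined by the first $t-1$ distances, and hence by $Ob_1,\dots,Ob_{t-1}$.

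Given those vectors, $Ob_t$ is uniform on the unit sphere of their orthogonal complement. So $\tilde G=\sqrt{n-1}\,Q^\top(b_1,\dots,b_{T+1})$ is distributed as $\sqrt{n-1}$ times a $K\times(T+1)$ corner of a Haar orthogonal matrix. Moreover $M(z_t)=\|\tilde Ga_t\|^2$.

Jiang (2006, Theorem 1) proved the following. If $p,q=o(\sqrt n)$, the total variation distance between $\sqrt n$ times a $p\times q$ corner of a Haar orthogonal matrix of order $n$ and a standard Gaussian matrix tends to zero. We may thus replace $\tilde G$ by $G$, and apply Theorem 2 to the $T+1$ questions $a_ta_t^\top$.

Put $v=v(c)-\eta$ and $c'=v-1-\log v>c$. If $M(Z)\le vK$, every matching $\Sigma$ has $a_{T+1}^\top\Sigma a_{T+1}\le v$, and therefore $D(\Sigma)\ge c'$. The probability of this tends to zero, uniformly in the seed. ∎

**Proof of Corollary 1.** Take the covariates of Theorem 1, and let $Y(1)=Y(0)=RQu+\sqrt{1-R^2}\,e$. Here $u$ is a uniform unit vector in $\mathbb R^K$, and $e$ is an independent uniform unit vector orthogonal to $\mathbf 1$ and $Q$. By (2),
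$$\mathbb E\Big\{\frac{(\hat\tau-\tau)^2}{V_{\tau\tau}}\,\Big|\,Q,Z\Big\}=R^2\,\frac{M(Z)}K+(1-R^2)\,\frac{n-1-M(Z)}{n-1-K}.$$
For large $n$ the right side increases with $M(Z)$. By Theorem 1, its mean is at least $1-\{1-v(c)\}R^2-o(1)$.

It remains to discard the populations outside $\mathcal P_n$. Each leverage score is stochastically bounded by a ratio $\chi^2_{K+1}/\chi^2_{n-1}$ of nested sums of squares. We have $\mathbb P(\chi^2_{K+1}\ge x)\le2^{(K+1)/2}e^{-x/4}$, and $\mathbb P(\chi^2_{n-1}\le n/2)$ is exponentially small. Hence $\mathbb P(h>h_n)=O(n^{-3})$. The standardized squared error is at most $n$, so these populations contribute $o(1)$ to the mean. ∎

## A3. Proof for block-switching rerandomization

### A3.1. Proof of Proposition 1

Fix $\delta\in(0,1)$ and a large integer $J$. Index $P=2^J$ blocks by $p\in\{-1,1\}^J$, with uniform probability measure $\mu$. Put $b=(1+2J^{-1/4})/\delta$.

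We build functions $\psi_0=0,\psi_1,\dots,\psi_J$ on the blocks, in phases of $\lceil J^{1/4}\rceil$ steps. At the start of a phase, let $\mathcal A$ be the set on which the current function lies in $(-\delta,b)$. If this set is empty, let $\mathcal A$ be all blocks. Inspect $\mathcal A$. At step $t$ of the phase, inspect $\mathcal A_t=\mathcal A\cap\{p_t=1\}$ and set
$$g_t=\frac{2a_{\mathcal A_t}-a_{\mathcal A}}{\sqrt{|\mathcal A|}},\qquad\phi_t(p)=\frac{p_t1_{\mathcal A}(p)}{\sqrt{\mu(\mathcal A)}},\qquad\psi_t=\psi_{t-1}+\frac{g_t\phi_t}{\sqrt J}.$$
Finally, inspect and output $\hat F=\{\psi_J>0\}$. This takes $N=J+O(J^{3/4})$ inspections.

At step $t$, the set $\mathcal A$ and all earlier $\phi_s$ depend on $p$ only through $p_1,\dots,p_{t-1}$. So the $\phi_t$ are orthonormal and centered in $L^2(\mu)$. For the Gaussian array, $g_t=P^{-1/2}\sum_p\phi_t(p)\xi_p$, and $\phi_t$ is determined by $g_1,\dots,g_{t-1}$. Hence the $g_t$ are i.i.d. standard Gaussian, and $\mathbb E(\xi_p\mid g_1,\dots,g_J)=\sqrt{J/P}\,\psi_J(p)$. It follows that
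$$\kappa=\frac JN\cdot\frac{\{\mathbb E\int\max(\psi_J,0)\,d\mu\}^2}{\mathbb E\,\mu(\psi_J>0)}. \tag{A5}$$

As $J\to\infty$, with probability tending to one, $\sum_tg_t^2\le J+J^{3/4}$ and $\max_t|g_t|\le\log J$. On this event, for all $t$,
$$\int(\psi_t+\delta)(b-\psi_t)\,d\mu=\delta b-\frac1J\sum_{s\le t}g_s^2\ge J^{-1/4}.$$
The integrand is bounded above, and is positive only where $-\delta<\psi_t<b$. So $\mu(\mathcal A)$ is at least a constant multiple of $J^{-1/4}$ in every phase. A phase therefore changes the function by $O(J^{-1/8}\log J)$, and $-\delta-o(1)\le\psi_J\le1/\delta+o(1)$.

Under $\mu$, $\psi_J$ has mean zero, and its second moment tends to one in probability. The only law on $[-\delta,1/\delta]$ with these two moments is supported on the endpoints, with mass $\delta^2/(1+\delta^2)$ at $1/\delta$. Thus, in probability,
$$\mu(\psi_J>0)\to\frac{\delta^2}{1+\delta^2},\qquad\int\max(\psi_J,0)\,d\mu\to\frac\delta{1+\delta^2}.$$
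By (A5) and Fatou's lemma, $\liminf_J\kappa\ge1/(1+\delta^2)$. Take $\delta$ small and then $J$ large.

It remains to make the rule smooth. Whenever the indicator of an inspected set is a linear combination of earlier ones, let the rule ignore the entry and use that combination of the earlier values. This changes nothing for the Gaussian array.

With noise $\nu\zeta$ added, each of the finitely many sequences of inspected sets and outputs occurs on an event $\{A\xi+\nu\zeta\in E\}$. Here $E$ is a Borel set and $A$ has full row rank. Since $A\xi$ has a density, the indicator of this event converges in probability to that of $\{A\xi\in E\}$ as $\nu\to0$. So $\alpha$ and $\beta$ converge to their noiseless values. ∎

### A3.2. Technical lemmas and their proofs

Rotate $Q$ and append one orthonormal column, so that $y/\|y\|$ equals $R$ times the first column plus $\sqrt{1-R^2}$ times the last. Let $w_i\in\mathbb R^{K+1}$ be the rows of the resulting matrix.

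For pair $j$, let $d_j$ be the row of its treated unit minus the row of its control unit. Then $\|d_j\|\le2\sqrt h$. The matrix $\Omega=\sum_jd_jd_j^\top\preceq2I$ depends only on the pairing. Put $\omega=\sqrt K\,\|\Omega-I\|_F$.

Let $u_j$ be the first $K$ coordinates of $d_j$, and let $e_j\in\mathbb R^2$ be its first and last coordinates. Put $W=\sum_ju_j$ and $X=(X_1,X_2)^\top=\sum_je_j$. Then
$$m=\|W\|^2/K,\qquad z^\top y/\|y\|=RX_1+\sqrt{1-R^2}\,X_2 . \tag{A6}$$

**Lemma A4.** $\mathbb E\omega^2\lesssim K^3/n$.

*Proof.* Let $i'$ be the partner of unit $i$, and let $H_{ik}=w_i^\top w_k$. Then $I-\Omega=\sum_iw_iw_{i'}^\top$, so $\|\Omega-I\|_F^2=\sum_{i,k}H_{ik}H_{i'k'}$. The terms with $k=i$ or $k=i'$ have total mean $O(K^2/n)$.

For $k\ne i$, the pair $(i',k')$ equals each ordered pair of distinct units outside $\{i,k\}$ with probability $1/\{(n-1)(n-3)\}$. Because $\sum_lw_l=0$, the sum of $H$ over those pairs is $\|w_i+w_k\|^2-\sum_{l\ne i,k}H_{ll}=O(K)$. Also $\sum_{i,k}|H_{ik}|\le n\sqrt{K+1}$. The remaining terms therefore have mean $O(K^{3/2}/n)$. ∎

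**Lemma A5.** Assume $K^2h\to0$. Consider a round in which the design does not stop. Let $\Delta$ denote the change during the round, and let expectations be conditional on its start.

(i) For every pairing,
$$K^2\mathbb E(\Delta m)^2\lesssim1,\qquad K\|\mathbb E\Delta X\|\lesssim1+\omega+\|X\|,\qquad K^2\mathbb E\|\Delta X\|^4\lesssim1+\|X\|^4 .$$

(ii) If $\omega\to0$, then
$$\begin{aligned}K\,\mathbb E\Delta m&=-4\alpha s\sqrt m+4\beta s^2(1-m)+o(1),\\ K\,\mathbb E\Delta X&=-2\beta s^2X-(2\alpha s/\sqrt m)(X_1,0)^\top+o(1),\\ K\,\mathbb E(\Delta X\Delta X^\top)&=4\beta s^2I_2+o(1).\end{aligned}$$
The first remainder is uniform over rounds and current assignments. The other two are uniform when $\|X\|$ is bounded.

*Proof.* Both $s$ and $m$ are bounded and bounded away from zero. To prove uniformity, it suffices to argue along arbitrary sequences of rounds and assignments for which they converge.

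Let $\ell_j$ be the block of pair $j$, with $\ell_j=0$ for no block. Put $W_F=\sum_{\ell_j\in F}u_j$ and $X_F=\sum_{\ell_j\in F}e_j$. Switching $F$ subtracts $2W_F$ from $W$ and $2X_F$ from $X$. By (4),
$$s\sqrt m\,a_F=(W^\top W_F-s^2m|F|)-(\|W_F\|^2-s^2|F|). \tag{A7}$$
Let $f_F(a)$ be the probability that the rule outputs $F$ on the array $a$. It is a finite sum of Gaussian convolutions of indicators, so it has bounded derivatives of every order.

First, we treat $m$. Let $q=s^2|F|/K$. The mean $qW$ of $W_F$ has norm $O(K^{-1/2})$. The variable $\|W_F-qW\|^2$ has mean $q(1-q)\sum_j\|u_j\|^2$. This mean is bounded, and equals $s^2|F|+o(1)$ if $\omega\to0$. The variance is at most
$$q\sum_j\|u_j\|^4+2q^2\|\Omega\|_F^2\lesssim h+1/K .$$
So the second bracket in (A7) is bounded in $L^2$, and tends to zero in probability if $\omega\to0$.

The first bracket is a centered sum of independent terms of size $O(\sqrt{Kh})$, with bounded variance. If $\omega\to0$, its variance for a single block is $s^2m+o(1)$, and its covariance between blocks is $O(1/K)$. By Lindeberg's theorem, $a$ converges in distribution to the Gaussian array of Section 4.1. It is also bounded in $L^2$. Both claims about $m$ now follow from
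$$K\Delta m=-4s\sqrt m\,a_{\hat F}+4s^2(1-m)|\hat F| .$$

Second, we treat the mean of $\Delta X$. Let $\pi_p=\sum_{F\ni p}f_F$, and let $a^{jp}$ be the array obtained by resetting $\ell_j$ to $p$. Independence of the labels gives
$$K\,\mathbb E\Delta X=-2s^2\sum_p\sum_je_j\,\mathbb E\,\pi_p(a^{jp}).$$
Put $r_j=|W^\top u_j|+\sum_F|W_F^\top u_j|+\|u_j\|^2$. From $\Omega\preceq2I$ we get $\sum_j\mathbb Er_j^2\lesssim K$ and $\sum_j\mathbb E(1_{\ell_j\ne0}\,r_j^2)\lesssim1$. By (A7) and Taylor's theorem,
$$\pi_p(a^{jp})=\pi_p(a)+\sum_{F\ni p}\partial_F\pi_p(a)\,\frac{(W-2W_F)^\top u_j}{s\sqrt m}+O\big(r_j^2+\|u_j\|^2+1_{\ell_j\ne0}\,r_j\big).$$
Multiply by $e_j$, sum over $j$ and take expectations. The first two error terms contribute $O(K\sqrt h)=o(1)$. The third contributes $O(K^{-1/2})$, by the Cauchy–Schwarz inequality.

Let $\Omega_0=\sum_je_ju_j^\top$, which is a $2\times K$ submatrix of $\Omega$. Then $\Omega_0W=(X_1,0)^\top+O(\omega)$ and $\mathbb E\|\Omega_0W_F\|^2\lesssim1/K$. Therefore
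$$K\,\mathbb E\Delta X=-2s^2\Big\{\sum_p\mathbb E\pi_p(a)\Big\}X-\frac{2s}{\sqrt m}\Big\{\sum_p\sum_{F\ni p}\mathbb E\,\partial_F\pi_p(a)\Big\}(X_1,0)^\top+O(\omega)+o(1).$$
This gives the bound in (i). If $\omega\to0$, the first brace tends to $\beta$. By Gaussian integration by parts, the second tends to $\sum_p\mathbb E(\xi_p1_{p\in\hat F})=\alpha$.

Third, we treat the higher moments. Rosenthal's inequality gives
$$\mathbb E\|X_F\|^4\lesssim K^{-4}\|X\|^4+K^{-2}+h/K,$$
which completes (i). Now let $\omega\to0$ with $X$ bounded. The vectors $\sqrt KX_{\{p\}}$ are sums of independent terms of size $O(\sqrt{Kh})$, with mean $o(1)$ and covariance $s^2I_2+o(1)$. Their covariances with one another and with the variables $W^\top W_{\{p'\}}$ are $O(K^{-1/2})$. They are thus asymptotically independent $\mathcal N(0,s^2I_2)$ vectors, independent of $a$. By uniform integrability,
$$K\,\mathbb E(\Delta X\Delta X^\top)=4\sum_F\mathbb E\{f_F(a)\,KX_FX_F^\top\}=4\beta s^2I_2+o(1).\qquad∎$$

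### A3.3. Proof of Theorem 3

Changing the sign of the initial assignment changes none of the distances. So $Z$ and $-Z$ have the same law, and $\hat\tau$ is unbiased by (2).

Eliminating $s$ from (3) gives
$$\bar m'=-N\kappa\,\frac{\bar m(1+2\epsilon-\bar m)}{(1+\epsilon-\bar m)^2}.$$
So $\bar m$ is positive and decreasing. For $x\in(0,1]$, the ratio $(1+\epsilon-x)^2/(1+2\epsilon-x)$ lies between $1-x$ and $1+\epsilon-x$. Separating variables gives
$$\bar v-1-\log\bar v\le\kappa c\le\bar v-1-(1+\epsilon)\log\bar v .$$
Hence $\bar v\to v(\kappa c)$ as $\epsilon\to0$.

Let $m^{(k)}$ and $X^{(k)}$ be the values after $k$ rounds, held constant after an early stop. There are $O(K)$ rounds. Condition on the pairing. Expanding the fourth power and using Lemma A5(i),
$$\mathbb E\|X^{(k+1)}\|^4-\mathbb E\|X^{(k)}\|^4\lesssim K^{-1}\big(1+\omega^4+\mathbb E\|X^{(k)}\|^4\big).$$
The initial fourth moment is bounded, so
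$$\max_k\mathbb E\|X^{(k)}\|^4\lesssim1+\omega^4 . \tag{A8}$$

Now take any sequence of pairings with $\omega\to0$. Then $m^{(0)}$ has mean $1+o(1)$ and variance $O(1/K)$. By Lemma A5, until an early stop, $m^{(k)}$ follows the Euler scheme for the first equation in (3). The accumulated error is $o(1)$ plus a martingale with variance $O(1/K)$. The drift is Lipschitz on $[\bar v/2,2]$.

By the inequalities of Doob and Gronwall, $\max_k|m^{(k)}-\bar m(k/K)|\to0$ in probability, where the maximum runs up to and including the stopping round. An early stop therefore has vanishing probability, and (i) follows.

Define $B(t)=\operatorname{diag}(2\beta s^2+2\alpha s/\sqrt{\bar m},\ 2\beta s^2)$, with $s$ and $\bar m$ evaluated at $t$. Lemma A5 and (A8) give
$$X^{(k+1)}=\{I-B(k/K)/K\}X^{(k)}+\zeta_k+r_k,\qquad\max_k\mathbb E\|r_k\|=o(1/K).$$
The $\zeta_k$ are martingale differences with $\sum_k\mathbb E\|\zeta_k\|^4=O(1/K)$. Their conditional covariances are $4\beta s(k/K)^2I_2/K$, up to errors that are uniformly $o(1/K)$ in $L^1$. The initial value $X^{(0)}$ is a sum of independent centered terms of size $O(\sqrt h)$, with covariance $I_2+o(1)$.

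Solve this linear recursion, and apply the martingale central limit theorem to the terms of $X^{(0)}$ followed by the $\zeta_k$. The final $X$ is asymptotically centered Gaussian. Its covariance is $\operatorname{diag}(\sigma_1,\sigma_2)$ at time $c/N$, where
$$\sigma_i'=-2B_{ii}\sigma_i+4\beta s^2,\qquad\sigma_i(0)=1 .$$
By (3), the solutions are $\sigma_1=\bar m$ and $\sigma_2=1$. With (2) and (A6), this gives the limit law in (ii). Second moments converge by (A8).

Finally, by Lemma A4 there is a sequence $\omega_n\to0$ with $\mathbb P(\omega>\omega_n)\to0$. The conclusions above hold uniformly over pairings with $\omega\le\omega_n$. By (A8), the other pairings contribute at most a constant times $\mathbb E\{(1+\omega^2)1_{\omega>\omega_n}\}=o(1)$ to the second moment. ∎

## A4. Proof for the optimal adaptive rerandomization

**Proof of Theorem 4.** Corollary 1 gives the lower bound.

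For the upper bound, let $0<c<\infty$. Theorem 3 holds along every sequence of populations in $\mathcal P_n$, and hence uniformly over $\mathcal P_n$. So the limit superior of the minimax risk is at most $1-(1-\bar v)R^2$. Let $\epsilon\to0$, and then use Proposition 1 and the continuity and monotonicity of $v(\cdot)$.

If $c=0$, use the CRE. If $c=\infty$, use only $\lfloor c_1K\rfloor$ tries and let $c_1\to\infty$. ∎

**Proof of Proposition 2.** For $0<x<1$, Cramér's theorem gives
$$\mathbb P(\chi^2_K\le xK)=\exp\{-K(x-1-\log x)/2+o(K)\}.$$
So $T\,\mathbb P(\chi^2_K\le xK)$ tends to zero if $x<v(c)$, and to infinity if $x>v(c)$. The minimum of $T$ independent copies of $\chi^2_K/K$ is bounded by the first copy, which tends to one and is uniformly integrable. The minimum therefore converges to $v(c)$ in probability and in mean. ∎
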